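\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Decisions of a Smooth Deep Network Determine Its Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Huang, Li and Liu measure the distance between two deep classifiers by the probability that their labels differ, and obtain a metric space by identifying networks at distance zero. We determine, for almost every network, what it is identified with. Consider a fully connected binary classifier of any depth, with at least two inputs and at least five neurons in each hidden layer. We prove that, for almost all weights, an arbitrarily small piece of the decision boundary determines every weight, up to neuron symmetries and the scale of the output. With more classes it determines every hidden weight. This holds for each real analytic activation that solves no linear differential equation with polynomial coefficients, including tanh, logistic, softplus, SiLU and Mish, and also for GELU. Fefferman's classical theorem, by comparison, needs the real-valued output of a tanh network. For the activations just named, we deduce that the space of binary classifiers is bi-Lipschitz to the normalized weight space near almost every nonconstant classifier, with no bound on competing weights. An iterate of the population perceptron rule is a Banach contraction there.
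\end{abstract}

\section{Introduction}
\subsection{Background and paper contributions}
A deep learning (DL) classifier is stored as a weight vector but judged by its labels. Wu, Huang, Li and Liu \cite{Wu25} observed that these two descriptions can disagree about which networks are close. They proposed the probability of disagreement as a distance, passed to equivalence classes, and proved that the quotient is compact after a small set of weights is pruned. They also suggested training by contraction mappings on this space. Their construction leaves its central object undescribed: which networks form an equivalence class?

A toy example shows the difficulty. The two networks
\begin{equation}\label{eq:toy}
\tanh x_1+\tanh x_2\qquad\text{and}\qquad \tanh(2x_1+1)+\tanh(2x_2-1)
\end{equation}
have no neuron in common and compute different functions. Yet both are positive exactly when $x_1+x_2>0$. Labels reveal only one level set of a network, so theorems that recover weights from the network function do not apply. One might expect depth to create many more such coincidences. We show that they are exceptional at every depth. Our contributions are the following.
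\begin{enumerate}
\item Almost every network is determined, up to explicit symmetries, by any piece of its decision boundary (Theorem \ref{thm:rigid}). The competing network has the same architecture and is otherwise arbitrary. Except for GELU, the data may even be confined to a two-dimensional analytic surface.
\item This identifies almost every nonconstant equivalence class for two labels, and its hidden weights for any number of labels (Theorem \ref{thm:class}).
\item Near almost every nonconstant binary classifier, the quotient is a manifold whose metric is equivalent to the Euclidean distance between aligned weights (Theorem \ref{thm:metric}). Hence every network with small generalization error has nearly the weights of the target.
\item On this neighborhood, an iterate of the population perceptron rule is a contraction (Theorem \ref{thm:contract}). This is a local positive answer to the question in \cite{Wu25}.
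\end{enumerate}

\subsection{Related works}
The closest results fall into three groups.
\begin{enumerate}
\item \textit{Identification from real-valued outputs}: Sussmann \cite{Sussmann92} treated shallow tanh networks and Fefferman \cite{Fefferman94} generic deep ones. Vla\v{c}i\'c and B\"olcskei \cite{VB21} removed the genericity conditions for tanh. These deep results rest on the complex singularities of the network function. Polynomial activations are studied in \cite{Usevich25,Kohn26} and ReLU in \cite{Grillo26}.
\item \textit{Stability}: Petersen, Raslan and Voigtlaender \cite{PRV21} showed that close network functions need not have close weights. Grohs and Tr\"odler \cite{GT26} proved full rank, stable sampling and local convergence of gradient methods for regular tanh networks, again from real-valued observations.
\item \textit{Extraction from labels}: The cryptanalytic attacks of \cite{Chen24,Carlini25} recover ReLU networks from label queries. They use the piecewise linear structure of the boundary, which smooth networks lack.
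\end{enumerate}
We know of no earlier theorem that identifies deep smooth networks from labels. Our proof adapts three classical ideas: the equation for straight leaves from web geometry \cite{BB38}, the use of K\"ahler differentials in transcendence proofs \cite{Ax71}, and Bertini's device of moving a hypersurface in a pencil.

Section \ref{sec:model} fixes the model and Section \ref{sec:sym} defines rigidity. Section \ref{sec:results} states the theorems, and Section \ref{sec:summary} discusses their limits. Their proofs are in the appendices.

\subsection{Notation list}
``Analytic'' means real analytic, and ``a.e.'' refers to Lebesgue measure. The Euclidean norm is $\|\cdot\|$. A prime is a derivative, and a tilde marks the competing network. Vector fields act on functions by differentiation.

\section{Network model}\label{sec:model}
A network with $L\ge1$ hidden layers maps an input $h_0\in\R^{n_0}$ through
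\begin{equation}
z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)\in\R^{n_l},\qquad 1\le l\le L.
\end{equation}
We collect these hidden weights and biases in $\theta$. A $K$-class network then forms $K$ logits $f^1,\dots,f^K$, each affine in $h_L$. Its label $y_w(x)$ is the index of the largest logit, or $0$ in case of a tie. The strictly increasing output activation of \cite{Wu25} does not change labels and is omitted. The distance of \cite{Wu25} is
\begin{equation}
d_\mu(w,\tilde w)=\mu\{x\mid y_w(x)\ne y_{\tilde w}(x)\}.
\end{equation}
We write $w\cong\tilde w$ when it vanishes, $[w]$ for the class of $w$, and $\Pi(w)=[w]$.

A difference of two logits is a \textit{one-score network}. Put $k=n_L$, and from now on let $z_1,\dots,z_k$ denote the pre-activations of the last hidden layer. Then a score is
\begin{equation}\label{eq:score}
f_w=a_0+\sum_{v=1}^k a_v\,\sigma(z_v),\qquad w=(\theta,a)\in\R^m.
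\end{equation}
For $K=2$ we use this parametrization, with $\sgn f_w$ as the label.

A function is \textit{holonomic} if it solves a nonzero linear differential equation with polynomial coefficients.

\begin{assumption}\label{as:act}
The activation $\sigma:\R\to\R$ is analytic and not holonomic, or it is GELU, $\sigma(t)=t\Phi(t)$, with $\Phi$ the Gaussian distribution function.
\end{assumption}
A holonomic function has finitely many complex singular points. The derivatives of tanh, logistic, softplus, SiLU and Mish have infinitely many poles, so all of them qualify.

\begin{assumption}\label{as:width}
The widths satisfy $n_0\ge2$ and $n_1,\dots,n_L\ge5$.
\end{assumption}

To allow low-dimensional data, we let $h_0=\chi(x)$, where $x$ ranges over a connected open set $X$ in a Euclidean space. The fixed map $\chi$ is analytic, has rank at least two somewhere, and has image in no affine hyperplane. For GELU, and whenever $\mu$ appears, $\chi$ is the identity of $\R^{n_0}$.

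\section{Symmetries and rigidity}\label{sec:sym}
\subsection{Formulation}
Neurons of a hidden layer can be permuted without changing the logits. Suppose also that
\begin{equation}\label{eq:sym}
\sigma(\alpha t+\beta)=\gamma\sigma(t)+\delta\quad\text{for all }t,\qquad \alpha\gamma\ne0.
\end{equation}
Then a pre-activation $z$ can be replaced by $\alpha z+\beta$, and the next layer can compensate. Let $G$ be the group of affine maps of the parameter space generated by these operations. For tanh it consists of the familiar permutations and sign changes.

\begin{property}\label{prop:count}
The group $G$ is countable.
\end{property}
\begin{proof}
The maps $t\mapsto\alpha t+\beta$ in \eqref{eq:sym} form a closed subgroup of the affine group. If it were not discrete, it would contain a one-parameter subgroup. Differentiating along it gives $(pt+q)\sigma'\in\operatorname{span}(1,\sigma)$ with $(p,q)\neq0$, which Assumption \ref{as:act} excludes.
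\end{proof}

Call $\tilde w$ a \textit{copy} of $w$ if it arises from some $gw$, $g\in G$, by multiplying the output vector by a number $\lambda\ne0$. It is a \textit{positive copy} if $\lambda>0$.

We call $w$ \textit{rigid} if the following holds. Whenever $f_w(x)=0$, $\nabla f_w(x)\ne0$, and a score $f_{\tilde w}\not\equiv0$ vanishes on $\{f_w=0\}$ near $x$, the vector $\tilde w$ is a copy of $w$.

\subsection{Example}
Some hypotheses are necessary for generic rigidity. If $n_0=1$, a piece of boundary is a single point. If $\sigma=\exp$, then $e^{-z_1}f_w$ is another score of the same architecture with the same sign. If $\sigma=\tanh$ and $k=2$, the boundary has an equation
\[
c_0+c_1e^{2(z_1-b_1)}+c_2e^{2(z_2-b_2)}+c_3e^{2(z_1-b_1+z_2-b_2)}=0,
\]
where $b_1,b_2$ are the two biases. It depends on $(b_1,b_2,a_0:a_1:a_2)$ through only three ratios, so one degree of freedom is invisible.

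\section{Theoretical results}\label{sec:results}
\subsection{Equivalence classes}
\begin{theorem}\label{thm:rigid}
Under Assumptions \ref{as:act} and \ref{as:width}, a.e.\ $w\in\R^m$ is rigid.
\end{theorem}
\begin{proof}
See Appendices \ref{app:A} and \ref{app:B}.
\end{proof}

The idea is to exchange the roles of inputs and weights. Each input $x$ defines a hypersurface in weight space, namely the networks whose boundary passes through $x$. If only the incoming weights of one neuron vary, these hypersurfaces are hyperplanes. A competing network would supply a second coordinate system with the same property. Straightness is a second-order differential identity, and we show that neurons are too algebraically independent on the boundary to satisfy it by accident. This forces the two output layers to match, and induction on depth matches the rest.

\begin{theorem}\label{thm:class}
Under Assumptions \ref{as:act} and \ref{as:width}, the following holds for a.e.\ $K$-class network $w$. Let $y_{\tilde w}=y_w$ a.e.\ on an open ball in $X$ on which $y_w$ is not a.e.\ constant. Then $\tilde w$ and $gw$ have the same hidden weights for some $g\in G$. For $K=2$, $\tilde w$ is a positive copy of $w$.
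\end{theorem}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\subsection{Properties of the metric topology}
Let $K=2$, and let $\cN=\{(\theta,a)\mid\|a\|=1\}$ be the manifold of normalized weights.

\begin{assumption}\label{as:data}
The measure $\mu$ is carried by a closed ball $\Omega\subset\R^{n_0}$, on which it has a continuous positive density. The activation is definable in an o-minimal expansion of the real field.
\end{assumption}
All six activations named above are definable \cite{Wilkie99}.

\begin{theorem}\label{thm:metric}
Under Assumptions \ref{as:act}--\ref{as:data}, the following holds for a.e.\ $w^*\in\cN$ whose score takes both signs on $\Omega$. For every sufficiently small closed ball $U\subset\cN$ about $w^*$ there are $r,C>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item every $\tilde w\in\R^m$ with $d_\mu(w^*,\tilde w)<r$ has a positive copy in $U$;
\item $C^{-1}\|w_1-w_2\|\le d_\mu(w_1,w_2)\le C\|w_1-w_2\|$ for all $w_1,w_2\in U$.
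\end{enumerate}
Thus $\Pi$ is a bi-Lipschitz map from $U$ onto a neighborhood of $[w^*]$ in $\R^m/{\cong}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:D}.
\end{proof}

Part (a) involves no pruning and no weight bound. It rules out approximating the target by networks that degenerate or escape to infinity without a copy approaching $w^*$. In particular, the quotient has dimension exactly $m-1$ near $[w^*]$.

Now let $T(w)$ be the point of $\cN$ obtained by normalizing the output vector of
\begin{equation}\label{eq:perc}
w-\eta\Psi(w),\qquad \Psi(w)=\int(\sgn f_w-\sgn f_{w^*})\,\nabla_wf_w\,d\mu.
\end{equation}
This is the population perceptron rule. It uses only the labels of the target.

\begin{theorem}\label{thm:contract}
For a.e.\ $w^*$ as in Theorem \ref{thm:metric} and every sufficiently small $\eta>0$, there are a ball $U$ as in that theorem and an integer $n$ such that $T(U)\subset U$ and
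\[
d_\mu(T^nw_1,T^nw_2)\le\tfrac12\,d_\mu(w_1,w_2),\qquad w_1,w_2\in U.
\]
Hence $T^n$ is a contraction of the compact neighborhood $\Pi(U)$, with fixed point $[w^*]$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:D}.
\end{proof}

\section{Summary and discussions}\label{sec:summary}
For almost every nonconstant binary classifier considered here, labels lose nothing beyond the neuron symmetries and one scale factor. Once these are removed, the disagreement distance and the Euclidean distance are locally equivalent.

The results have limits. The exceptional null set and the constants $r,C$ are not explicit, whereas \cite{VB21} gives exact conditions for real-valued tanh networks. The contraction is local and uses the full distribution. We do not treat competitors of other architectures, widths three and four, or holonomic activations other than GELU. The most useful next step would be to bound $r$ and $C$ at random weights, since that would turn identifiability into a sample complexity bound for recovering weights from labels.

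\appendices
\section{Algebraic independence on the boundary}\label{app:A}
Algebraic functions are holonomic. So we can choose a set $J\ni0$ for which $\{\sigma^{(n)}\}_{n\in J}$ is a transcendence basis of $\R(t,\sigma,\sigma',\dots)$ over $\R(t)$. For GELU we take $J=\{0,1\}$, since $\Phi'$ is transcendental and $\Phi$ is not elementary \cite{Rosenlicht72}. Put $Y(z)=\{\sigma^{(n)}(z)\}_{n\in J}$.

The \textit{input generators} are the components of $\chi$ and their first partial derivatives. Let $Y$ consist of a maximal algebraically independent set of these, together with $Y(z)$ for every hidden pre-activation $z$.

\begin{lemma}\label{lem:generic}
For a.e.\ $\theta$, the functions in $Y$ are algebraically independent over $\R$.
\end{lemma}
\begin{proof}
Add the neurons one at a time, layer by layer, and use Fubini's theorem. Fix good parameters for the earlier neurons. Let $e_\alpha$ be finitely many distinct monomials in the earlier elements of $Y$, and $\varphi_i$ finitely many distinct monomials in $\{\sigma^{(n)}\}_{n\in J}$. It suffices to show that the products $e_\alpha\varphi_i(z)$ are linearly independent for a.e.\ choice of the weights and bias of the new neuron $z$.

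Dependence is expressed by the vanishing of analytic determinants. If it holds on a set of positive measure, it holds always, and in particular for $z=\epsilon y$, where $y$ is a nonconstant input of the neuron. Cramer's rule then gives analytic $c_{\alpha i}(\epsilon)$, not all zero, with
\[
\sum_{\alpha,i}c_{\alpha i}(\epsilon)\,e_\alpha\,\varphi_i(\epsilon y)=0.
\]
Each Taylor coefficient in $\epsilon$ is an identity in the $\R[y]$-module generated by the $e_\alpha$. This module is finitely generated and torsion-free, hence free. Applying one of its coordinate functionals $\pi$ gives
\[
\sum_i\Big(\sum_\alpha c_{\alpha i}(\epsilon)\,\pi(e_\alpha)(t)\Big)\varphi_i(\epsilon t)=0\qquad\text{for all }\epsilon,t\in\R.
\]
For some $\pi$ and some $\epsilon\ne0$, one of the bracketed polynomials is nonzero. This contradicts the linear independence of the $\varphi_i$ over $\R(t)$.
\end{proof}

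\begin{lemma}\label{lem:linear}
Let $z$ be a nonconstant analytic germ at a point of a manifold, and let $\cF\supset\R(z)$ be a field of meromorphic germs there. If $Y(z)$ is algebraically independent over $\cF$, then $1,\sigma(z),\sigma'(z)$ are linearly independent over $\cF$. If $\sigma$ is not holonomic, $\sigma''(z)$ may be added to the list.
\end{lemma}
\begin{proof}
The GELU case is immediate. Otherwise let $\mathbb A$ be the field of germs algebraic over $\R(z)$. The extension $\mathbb A(\sigma(z),\sigma'(z),\dots)$ of $\mathbb A$ is regular, and it is algebraically independent from $\mathbb A\cF$. These two properties imply linear disjointness \cite[VIII, Thm.\ 4.12]{Lang02}. So a linear relation over $\cF$ yields one over a finite extension $\mathbb A_0$ of $\R(z)$. Differentiation with respect to $z$ preserves $\mathbb A_0$. Differentiating the relation repeatedly therefore puts all $\sigma^{(n)}(z)$ in a finite-dimensional space over $\R(z)$, which makes $\sigma$ holonomic.
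\end{proof}

Write $f(x,w)=f_w(x)$ and $\sigma_v^{(n)}=\sigma^{(n)}(z_v)$. The \textit{incidence manifold} $\cI=\{(x,w)\mid f=0\}$ has global coordinates $(x,\theta,a_1,\dots,a_k)$. Fix a point of $\cI$ with $\nabla_xf\ne0$, so that the projection to $w$ is a submersion there. Let $\cM$ be the field of meromorphic germs on $\cI$ at this point, and $\cC\subset\cM$ the field of meromorphic germs in $w$ alone. Unless stated otherwise, a vector field is a germ of a vector field on $w$-space with coefficients in $\cC$. It is always applied before restricting to $\cI$.

\begin{lemma}\label{lem:pencil}
On $\cI$, the family $Y\setminus\{\sigma_k\}$ is algebraically independent over $\cC$.
\end{lemma}
\begin{proof}
Suppose distinct monomials $e_j$ in this family satisfy a nontrivial relation with coefficients analytic in $w$. Choose a nearby point $(x^*,w^*)\in\cI$ where some coefficient is nonzero, $a_k^*\ne0$, $\theta^*$ satisfies Lemma \ref{lem:generic}, and $\nabla_xf,\nabla_x\sigma_1$ are linearly independent. The last condition holds a.e.\ by analyticity: one can choose weights making $\sigma_1,\sigma_2$ nonconstant functions of two components of $\chi$ with independent gradients.

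Put $\phi=f_{w^*}$ and $\xi=\sigma_1-\sigma_1(x^*)$, and complete them to local coordinates $(\xi,\phi,\zeta)$ centered at $x^*$. Each $\phi-t\xi$ is a score with hidden weights $\theta^*$. So for small $t$ the functions $e_j(\xi,t\xi,\zeta)$ are linearly dependent. Their Taylor coefficients in $(\xi,\zeta)$ are polynomials in $t$. Hence
\[
\sum_jp_j(t)\,e_j(\xi,t\xi,\zeta)=0
\]
for some polynomials $p_j$, not all zero. Substituting $t=\phi/\xi$ shows that $\phi/\xi$, as a function on $X$, is algebraic over $\R(Y\setminus\{\sigma_k\})$. Then so is $\sigma_k$, contrary to Lemma \ref{lem:generic}.
\end{proof}

Let $\cB\subset\cM$ be generated over $\cC$ by the input generators and all $\sigma^{(n)}(z)$ from the layers below $L$. It contains each $z_v$, its derivatives in $w$, and its first derivatives in $x$. A polynomial in these generators that vanishes on $\cI$ vanishes identically in $(x,w)$. Indeed, a nonzero one has a multiple that is a nonzero polynomial in $Y\setminus\{\sigma_k\}$. For $S\subset\{1,\dots,k\}$, let $\cB_S$ be obtained from $\cB$ by adjoining all $\sigma_v^{(n)}$ with $v\in S$.

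Let $\dd$ be the universal derivation of $\cM$ over $\cB$. Elements of $\cM$ are algebraically independent over $\cB$ exactly when their differentials are linearly independent over $\cM$ \cite[Thm.\ 16.14]{Eisenbud95}. Write $\cD(\cF)$ for the $\cM$-span of $\dd\cF$, and put $\cD_v=\cD(\cB_{\{v\}})$.

\begin{lemma}\label{lem:diff}
\begin{enumerate}[label=(\alph*)]
\item The differentials of $Y(z_v)$ form a basis of $\cD_v$. If $\sum_v\omega_v=0$ with $\omega_v\in\cD_v$, then $\omega_v=A\,a_v\,\dd\sigma_v$ for all $v$ and a single $A\in\cM$. In particular, any four of the spaces $\cD_v$ are independent.
\item Let $\cB\subset\cF\subset\cM$ and $\cD(\cF)\cap\cD_v=0$. Then $\dd\sigma_v,\dd\sigma'_v$ are linearly independent over $\cF$. If $\sigma$ is not holonomic, $\dd\sigma_v''$ may be added.
\end{enumerate}
\end{lemma}
\begin{proof}
The equation $f=0$ gives $\sum_va_v\dd\sigma_v=0$. By Lemma \ref{lem:pencil}, every relation among the differentials of $\bigcup_vY(z_v)$ is a multiple of this one. Since $k\ge5$, (a) follows.

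For (b), suppose $p\,\dd\sigma_v+q\,\dd\sigma_v'+r\,\dd\sigma_v''=0$ with $p,q,r\in\cF$, where $r=0$ for GELU. Then $R=p\sigma_v+q\sigma_v'+r\sigma_v''$ has $\dd R\in\cD(\cF)$, so it is algebraic over $\cF$. Thus $Y(z_v)$ is algebraically independent over $\cF(R)$, and Lemma \ref{lem:linear} gives $p=q=r=0$.
\end{proof}

For a vector field $\tau$ we have
\begin{equation}\label{eq:first}
\tau f=\tau a_0+\sum_v\big((\tau a_v)\sigma_v+a_v(\tau z_v)\sigma_v'\big).
\end{equation}
Say that $\tau$ is \textit{confined to} $S$ if it annihilates $z_v$ and $a_u/a_v$ for all $u,v\in\{1,\dots,k\}\setminus S$. Subtracting a multiple of $f$ from \eqref{eq:first} then shows that $\tau f\in\cB_S$.

\begin{lemma}\label{lem:add}
Let $|S|\le2$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $p_0+\sum_{v\notin S}(p_v\sigma_v+q_v\sigma_v')=0$ on $\cI$, with coefficients algebraic over $\cB_S$. Then, for $v\notin S$, we have $q_v=0$ and $p_v/a_v$ is independent of $v$.
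\item Suppose $\tau_1f=s\,\tau_0f$ on $\cI$, where $s\notin\cB$ is algebraic over $\cB_S$. Then $\tau_0$ and $\tau_1$ are confined to $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply $\dd$. Lemma \ref{lem:diff}(a) gives $A\in\cM$ with $(p_v-Aa_v)\dd\sigma_v+q_v\dd\sigma_v'=0$ for $v\notin S$. Let $\cF$ be generated over $\cB_S$ by $A$ and the coefficients. Then $\cD(\cF)=\sum_{v\in S}\cD_v+\cM\,\dd A$. As any four $\cD_v$ are independent, this space meets at most one $\cD_v$ with $v\notin S$ nontrivially. Lemma \ref{lem:diff}(b), applied to another index, shows that $A$ is algebraic over $\cB_S$. It therefore applies to every $v\notin S$.

(b) By (a) and \eqref{eq:first}, $\tau_1\phi=s\,\tau_0\phi$ for each $\phi$ of the form $z_v$ or $a_u/a_v$ with $u,v\notin S$. Both $\tau_0\phi$ and $\tau_1\phi$ lie in $\cB$, while $s$ does not. So both vanish.
\end{proof}

Let $E=\sum_{v=0}^ka_v\,\partial/\partial a_v$ be the field that rescales the output.

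\begin{lemma}\label{lem:rank}
If $\tau z_v=0$ for all $v$, then $\tau\theta=0$. If $\tau f=0$ on $\cI$, then $\tau\in\cC E$.
\end{lemma}
\begin{proof}
Suppose $\tau$ annihilates a pre-activation $z=b+\sum_jW_j\sigma(\zeta_j)$. Then, identically in $(x,w)$,
\[
\tau b+\sum_j\big((\tau W_j)\sigma(\zeta_j)+W_j(\tau\zeta_j)\sigma'(\zeta_j)\big)=0.
\]
Lemmas \ref{lem:generic} and \ref{lem:linear} give $\tau W_j=0$, $\tau\zeta_j=0$ and $\tau b=0$. Descend to the first layer, where $1$ and the components of $\chi$ are linearly independent. This proves the first claim. The second follows from it and Lemma \ref{lem:add}(a) with $S=\emptyset$.
\end{proof}

\section{Proof of Theorem \ref{thm:rigid}}\label{app:B}
We use induction on $L$. Suppose that the non-rigid parameters do not form a null set.

\subsection{A second coordinate system}
Let $Z$ be the set of triples $(w,\tilde w,x)$ satisfying the hypothesis in the definition of rigidity. Inside the open set $\{\nabla f_w(x)\ne0,\ f_{\tilde w}\not\equiv0\}$, it is cut out by analytic equations. These say that $f_w$, $f_{\tilde w}$, and all iterated derivatives of $f_{\tilde w}$ along the fields $\partial_if_w\,\partial_j-\partial_jf_w\,\partial_i$ on $X$ vanish at $x$. So $Z$ is a countable union of connected analytic submanifolds.

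One of them has a non-null projection to $w$ and contains a point where $\tilde w$ is not a copy of $w$. By Sard's theorem the projection is a submersion somewhere on it, hence off a proper analytic subset. By Property \ref{prop:count}, the copies occupy countably many proper analytic subsets. Take a local analytic section through a point outside all these subsets. Restrict it to constant $\|a\|$ and extend it homogeneously in the output vector. We obtain an analytic map $w\mapsto\tilde w=(\tilde\theta,\tilde a)$ on an open set, carrying $E$ to the corresponding field $\tilde E$, such that
\begin{equation}\label{eq:contra}
\tilde w\text{ is not a copy of }w,\quad\text{for a.e.\ }w.
\end{equation}

The function $F(x,w)=f_{\tilde w}(x)$ vanishes on an open piece of $\cI$. After moving the base point within this piece, $F=\rho f^n$ with $\rho$ nowhere zero. If a vector field $\tau$ annihilates $\tilde w$, then $\tau F=0$, so $\tau f=0$ on $\cI$. Lemma \ref{lem:rank} gives $\tau\in\cC E$, and $\tilde E\ne0$ forces $\tau=0$. Moving the base point again, we may assume that $w\mapsto\tilde w$ is a local diffeomorphism. Thus $\tilde w$ is a second coordinate system on weight space. Since $\partial F/\partial\tilde a_0=1$, we have $n=1$. Consequently
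\begin{equation}\label{eq:grad}
\nabla_{x,w}F=\rho\,\nabla_{x,w}f\quad\text{on }\cI.
\end{equation}

\subsection{The first layer that leaves $\cB$}
\begin{lemma}\label{lem:prop}
Let $|S|\le2$ and $0\le l\le L$. Suppose the activations of $\tilde w$ in layers $1,\dots,l$ restrict to elements of $\cB_S$. Then so do the first derivatives, in $x$ and $w$, of its pre-activations in layer $l+1$. For $l=L$ the pre-activation is $F$.
\end{lemma}
\begin{proof}
The case $l=0$ is clear. By induction and the chain rule, it suffices to show $\sigma'(\zeta)\in\cB_S$ for each pre-activation $\zeta$ in layer $l$. On $\cI$ write $\sigma(\zeta)=P/Q$, where $P,Q$ are polynomials in the generators of $\cB_S$ with analytic coefficients. Then $Q\sigma(\zeta)-P=\nu f$ for an analytic germ $\nu$ in $(x,w)$. For every $\tau$,
\[
Q(\tau\zeta)\,\sigma'(\zeta)+\sigma(\zeta)\,\tau Q-\tau P=\nu\,\tau f\quad\text{on }\cI.
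\]
If $\nu|_\cI\ne0$, all the $\tau f$ lie in a space of dimension two over $\cB_S$. But the biases of three neurons outside $S$ give three functions $a_v\sigma_v'$, which are independent by Lemma \ref{lem:add}(a). So $\nu|_\cI=0$. Now let $\tau$ be the derivative in the bias of $\zeta$, so that $\tau\zeta=1$.
\end{proof}

If every activation of $\tilde w$ lay in $\cB$, then Lemma \ref{lem:prop} and \eqref{eq:grad} would give $\rho=\partial F/\partial a_0\in\cB$, and then $a_v\sigma_v'\in\cB$. This is false. Let $l$ be the first layer with an activation outside $\cB$, and call the activations of that layer $\tilde h_1,\dots,\tilde h_{n_l}$.

For a neuron $i$ in layer $l+1$ of $\tilde w$, let $\tau_0^i$ be the $\tilde w$-coordinate field of its bias, and $\tau_j^i$ that of its $j$th incoming weight. By \eqref{eq:grad} and Lemma \ref{lem:rank},
\begin{equation}\label{eq:ratio}
\tau_j^if=\tilde h_j\,\tau_0^if,\qquad \tau_0^if\ne0\qquad\text{on }\cI.
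\end{equation}
Every $\tilde h_j\notin\cB$ is transcendental over $\cB$. Otherwise Lemma \ref{lem:add}(b) with $S=\emptyset$ would put both derivatives in \eqref{eq:ratio}, and hence their ratio, in $\cB$.

\subsection{The straightness identity}
\begin{lemma}\label{lem:flex}
Fix $i$. Either all the fields $\tau_j^i$, $j\ge0$, annihilate $z_1,\dots,z_k$, or they are all confined to one set $S$ with $|S|\le2$.
\end{lemma}
\begin{proof}
Drop the index $i$. Put $\tau=\sum_{j\ge1}c_j\tau_j$ and $s=\sum_{j\ge1}c_j\tilde h_j$ with real $c_j$. By avoiding finitely many proper subspaces, we arrange two things. First, $\dd s\ne0$. Second, if $\tau$ annihilates some $z_v$ or $a_u/a_v$, then so does every $\tau_j$ with $j\ge1$.

For a function $\phi$ of $(x,w)$ write
\[
\dot\phi=\tau\phi-s\,\tau_0\phi,\qquad \ddot\phi=\tau^2\phi-2s\,\tau\tau_0\phi+s^2\tau_0^2\phi.
\]
Fix $(x,w)\in\cI$, and move along the straight line in the $\tilde w$-coordinates with direction $\tau-s(x,w)\tau_0$. The pre-activation of neuron $i$ at $x$ does not change. So $F(x,\cdot)$ stays zero, and therefore so does $f(x,\cdot)$. Thus $\dot f=\ddot f=0$ on $\cI$, that is,
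\begin{align}
\dot a_0+\sum_v\big(\dot a_v\sigma_v+a_v\dot z_v\sigma_v'\big)&=0,\label{eq:d1}\\
\ddot a_0+\sum_v\big(\ddot a_v\sigma_v+(2\dot a_v\dot z_v+a_v\ddot z_v)\sigma_v'+a_v\dot z_v^2\sigma_v''\big)&=0.\label{eq:d2}
\end{align}
All coefficients lie in $\cB[s]$. Define
\[
\lambda_v=\dot a_v\dd\sigma_v+a_v\dot z_v\dd\sigma_v',\qquad
\kappa_v=\ddot a_v\dd\sigma_v+(2\dot a_v\dot z_v+a_v\ddot z_v)\dd\sigma_v'+a_v\dot z_v^2\dd\sigma_v''.
\]
Applying $\dd$ to \eqref{eq:d1} and \eqref{eq:d2} gives $\sum_v\lambda_v=(\tau_0f)\,\dd s$ and $\sum_v\kappa_v\in\cM\,\dd s$. Since $\tau_0f\ne0$, Lemma \ref{lem:diff}(a) yields $A,B\in\cM$ with
\begin{equation}\label{eq:key}
\kappa_v=B\lambda_v+A\,a_v\dd\sigma_v\qquad\text{for all }v.
\end{equation}

Let $S=\{v\mid\dot z_v\ne0\}$. For $v\notin S$, the fact that $s\notin\cB$ gives $\tau z_v=\tau_0z_v=0$ on $\cI$, hence identically. So every $\tau_j$ annihilates $z_v$, we have $\ddot z_v=0$, and \eqref{eq:key} reads
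\begin{equation}\label{eq:frozen}
\ddot a_v=B\dot a_v+Aa_v,\qquad v\notin S.
\end{equation}
If $S=\emptyset$ we are done. Assume $S\ne\emptyset$. We claim that $|S|\le2$ and that $A,B$ do not both lie in $\cC(s)$.

\textit{Non-holonomic case.} Put $\cF=\cB(s,A,B)$. For $v\in S$, the coefficient of $\dd\sigma_v''$ in \eqref{eq:key} is nonzero, so $\cD(\cF)\cap\cD_v\ne0$ by Lemma \ref{lem:diff}(b). Since any four $\cD_v$ are independent, $|S|\le\dim\cD(\cF)\le3$. So \eqref{eq:frozen} holds for some $v$. It gives $A\in\cC(s,B)$, whence $|S|\le2$.

Suppose $A,B\in\cC(s)$. Then $\cD(\cF)=\cM\,\dd s$, so $S=\{u\}$ and $\dd s\in\cD_u$. Thus $s$ is algebraic over $\cB_{\{u\}}$. Lemma \ref{lem:add}(b) confines $\tau_0$ and $\tau$, hence every $\tau_j$, to $\{u\}$, and the lemma holds. We may therefore assume the claim in this case.

\textit{GELU case.} Here $\sigma''=(1-2/t^2)(\sigma-t\sigma')$, and $\dd\sigma_v,\dd\sigma_v'$ form a basis of $\cD_v$. The coefficient of $\dd\sigma_v$ in \eqref{eq:key} gives
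\[
q_v:=\dot z_v^2(1-2/z_v^2)=A+B\dot a_v/a_v-\ddot a_v/a_v.
\]
The claim follows once we show that $1$ and any three or fewer of the $q_v$, $v\in S$, are linearly independent over $\cC(s)$.

Regard $z_v$ and $\dot z_v$ as polynomials of degree at most one in the values of $\sigma,\sigma'$ in layer $L-1$, or in $x$ if $L=1$. These variables are algebraically independent over the field generated by $\cC$, $s$ and the layers below them. The linear parts of the $z_v$ are pairwise non-proportional. Consider a relation $\sum c_vq_v=c_0$ in which the displayed $c_v$ are nonzero. The poles along $z_v=0$ must cancel, so $\dot z_v=r_vz_v$ with a scalar $r_v\ne0$. Then $\sum c_vr_v^2z_v^2$ is a scalar. This is impossible, because the squares of up to three pairwise non-proportional linear forms are independent.

\textit{Conclusion.} If $\dot a_v/a_v$ took two values for $v\notin S$, then \eqref{eq:frozen} would give $A,B\in\cC(s)$. So it takes one value, which means $\tau(a_u/a_v)=s\,\tau_0(a_u/a_v)$ for $u,v\notin S$. As $s\notin\cB$, both derivatives vanish. By the choice of $\tau$, every $\tau_j$ is confined to $S$.
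\end{proof}

\subsection{The output layers correspond}
Suppose the second alternative of Lemma \ref{lem:flex} holds for some neuron. By \eqref{eq:ratio}, all $\tilde h_j$ lie in $\cB_S$. Apply Lemma \ref{lem:add}(b) to \eqref{eq:ratio} with some $\tilde h_j\notin\cB$. It gives $\tau_0^if\in\cB_S$ for \emph{every} neuron $i$ of layer $l+1$. Let $\zeta_i$ be their pre-activations. The chain rule, \eqref{eq:grad} and Lemma \ref{lem:prop} show that
\[
\sum_va_v\sigma_v'\,\nabla_xz_v=\nabla_xf=\sum_i(\tau_0^if)\,\nabla_x\zeta_i
\]
has all components in $\cB_S$. This contradicts Lemma \ref{lem:add}(a). Hence the first alternative holds for every $i$, and $\tau_j^i\theta=0$ by Lemma \ref{lem:rank}.

Put $\bm\sigma=(1,\sigma_1,\dots,\sigma_k)$. Each $\tau_j^if=(\tau_j^ia)\cdot\bm\sigma$ is now a linear form in $\bm\sigma$ over $\cC$. On $\cI$ we eliminate $\sigma_k$. By Lemma \ref{lem:pencil}, homogeneous identities between such forms can then be treated by unique factorization in a polynomial ring.

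If $l<L$, take two neurons $i_1\ne i_2$ of layer $l+1$ and some $\tilde h_j\notin\cB$. By \eqref{eq:ratio},
\[
(\tau_j^{i_1}f)(\tau_0^{i_2}f)=(\tau_0^{i_1}f)(\tau_j^{i_2}f).
\]
The forms $\tau_j^{i_1}f$ and $\tau_0^{i_1}f$ are not proportional, so $\tau_0^{i_2}f=c\,\tau_0^{i_1}f$ with $c\in\cC$. By Lemma \ref{lem:rank}, $\tau_0^{i_2}-c\,\tau_0^{i_1}$ is a multiple of $E=\tilde E$. This is impossible, since it moves a hidden bias of $\tilde w$. Therefore $l=L$ and $\partial\theta/\partial\tilde a=0$. So $\theta$ and $\tilde\theta$ are functions of each other, and for fixed $\theta$ the map $\tilde a\mapsto a$ is a homogeneous local diffeomorphism.

Let $\tau,\tau_*$ be two linearly independent constant directions in $\tilde a$-space. The function $F(x,\cdot)$ is linear in $\tilde a$, so on $\cI$ it stays zero along the direction $(\tau_*f)\tau-(\tau f)\tau_*$. As before,
\[
(\tau^2f)(\tau_*f)^2-2(\tau\tau_*f)(\tau f)(\tau_*f)+(\tau_*^2f)(\tau f)^2=0\quad\text{on }\cI.
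\]
All factors are linear forms. By Lemma \ref{lem:rank}, $\tau f$ and $\tau_*f$ are not proportional, since $\tilde a$ does not lie in a fixed plane. Hence $\tau f$ divides $\tau^2f$, which means $\tau^2a\in\operatorname{span}(a,\tau a)$. So the induced local diffeomorphism of projective $k$-space sends line segments into lines. Such a map is projective, by the local fundamental theorem of projective geometry \cite{Shiffman95}. Thus $a$ is proportional to $M(\theta)\tilde a$, where the invertible matrix $M=(M_{vp})_{0\le v,p\le k}$ can be chosen analytic in $\theta$.

Fix $(x,\theta)$ near the base point. The linear functions $\tilde a\cdot(1,\tilde h_1,\dots,\tilde h_k)$ and $\tilde a\cdot M^{\top}\bm\sigma$ vanish on the same piece of a hyperplane, so they are proportional. We obtain identities that hold \emph{off} the boundary as well:
\begin{equation}\label{eq:proj}
\tilde h_p=g_p/g_0\quad(1\le p\le k),\qquad (g_0,\dots,g_k)=M^{\top}\bm\sigma.
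\end{equation}

\subsection{The neurons correspond}
From here on we work with germs in $(x,w)$. Among these, all of $Y$ is algebraically independent over $\cC$, by Lemma \ref{lem:generic}.

Fix $p\ge1$, and let $\tau$ be the coordinate field of the bias of $\tilde z_p$. Since $\tau\theta\ne0$, Lemma \ref{lem:rank} gives an index $v$ with $\tau z_v\ne0$. For $q,r\ne p$, \eqref{eq:proj} gives $g_q\,\tau g_r=g_r\,\tau g_q$. For $u\ge1$ with $u\ne v$, let $D$ be the derivation over $\cC$ that sends $\sigma_u$ to $1$ and the rest of $Y$ to $0$. Applying $D$ gives
\[
M_{uq}\,\tau g_r+g_q\,D\tau g_r-M_{ur}\,\tau g_q-g_r\,D\tau g_q=0.
\]
The terms $D\tau g_q,D\tau g_r$ do not involve neuron $v$. So this is a linear relation among $1,\sigma_v,\sigma_v'$ over the field generated by $\cC$, the inputs and the other neurons. By Lemma \ref{lem:linear}, the coefficient of $\sigma_v'$ vanishes:
\[
(\tau z_v)(M_{uq}M_{vr}-M_{ur}M_{vq})=0.
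\]
Delete column $p$ from $M$. If row $v$ of the result were nonzero, every row $u\ge1$ would be a multiple of it, and the rank would be at most two. The rank is $k$. So row $v$ of $M$ is supported in column $p$.

It follows that $p\mapsto v$ is a permutation, which we may take to be the identity. Then $g_0=M_{00}$, and for all $x$,
\begin{equation}\label{eq:match}
\sigma(\tilde z_v)=\gamma_v\sigma(z_v)+\delta_v,\qquad F=\lambda f,
\end{equation}
where $\gamma_v\ne0$, $\delta_v$ and $\lambda\ne0$ depend only on $w$.

\subsection{The induction}
We show that $\tilde z_v$ is an affine function of $z_v$ for a.e.\ $w$.

Let $L=1$, and let $\tau_0,\tau_j$ be the coordinate fields of the bias and weights of $\tilde z_v$. Apply $\tau_j-\chi_j\tau_0$ to the first identity in \eqref{eq:match}. The left side vanishes, so Lemma \ref{lem:linear} gives $\tau_j\phi=\chi_j\tau_0\phi$ for $\phi=\gamma_v,\delta_v,z_v$. As $\chi_j$ is nonconstant, $\tau_0\gamma_v=\tau_0\delta_v=0$. For fixed $w$, multiplication by $\tau_0z_v$ preserves the finite-dimensional span of $1$ and the $\chi_j$. So $\tau_0z_v$ satisfies a real polynomial equation and is constant in $x$. Applying $\tau_0$ to \eqref{eq:match} now gives $\sigma'(\tilde z_v)=c\,\sigma'(z_v)$ with a nonzero constant $c$. Differentiating \eqref{eq:match} in $x$ then gives $c\nabla\tilde z_v=\gamma_v\nabla z_v$, as required.

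Let $L\ge2$. Each $z_v-t$ is a score with $L-1$ hidden layers. By induction and Fubini's theorem, for a.e.\ $w$ it is rigid for a.e.\ $t$. Choose $x$ with $\nabla z_v(x)\ne0$ and $\sigma'(\tilde z_v(x))\ne0$ such that $t=z_v(x)$ is one of these values. By \eqref{eq:match}, the nonzero score $\tilde z_v-\tilde z_v(x)$ vanishes on $\{z_v=t\}$ near $x$. Rigidity shows that $\tilde z_v$ is an affine function of $z_v$. It also shows that the first $L-1$ layers of the two networks differ by an element of $G$.

In both cases \eqref{eq:match} becomes a symmetry \eqref{eq:sym}, first on an interval and then on $\R$. After applying an element of $G$, the two networks have the same pre-activations and proportional scores. For a.e.\ $w$, the constant $1$ and the outputs of each layer are linearly independent. So the hidden weights agree and the output vectors are proportional. This contradicts \eqref{eq:contra} and proves the theorem.

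\section{Proof of Theorem \ref{thm:class}}\label{app:C}
Use Theorem \ref{thm:rigid}, and apply Sard's theorem to the output biases. For a.e.\ $w$, every score $f^i-f^j$ is rigid and has $0$ as a regular value, and the set where three given logits agree is a closed submanifold of codimension two. Removing these submanifolds leaves the ball connected. Since $y_w$ is not a.e.\ constant, there is a point of the ball at which exactly two logits $f^i,f^j$ are largest.

Near that point, $y_w$ equals $i$ on one side of $\{f^i=f^j\}$ and $j$ on the other. So $\tilde f^i-\tilde f^j$ is positive a.e.\ on the first side and negative a.e.\ on the second. It is therefore a nonzero score that vanishes on this hypersurface near the point. By rigidity it is a copy of $f^i-f^j$, and the signs make it a positive copy.

\section{Proofs of Theorems \ref{thm:metric} and \ref{thm:contract}}\label{app:D}
All conditions below are invariant under output scaling, so null sets in $\R^m$ and in $\cN$ correspond. For a.e.\ $w^*$, the conclusion of Theorem \ref{thm:class} holds, and $0$ is a regular value of $f_{w^*}$ and of its restriction to $\partial\Omega$. Put $\Sigma=\{f_{w^*}=0\}$. We first establish two more generic properties.

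\subsection{Rank and properness}
Countably many charts of the following kind cover the parameters in question. A chart consists of a box $Q\times I$ inside $\Omega$, with coordinates $(y,t)$, and a ball $V\subset\cN$. For $w\in V$, the zero set of $f_w$ in the box is a graph $t=\phi(y,w)$ along which $\partial_tf_w\ne0$. For $\bm y\in Q^{m-1}$ put
\[
\Lambda_{\bm y}(w)=\big(\phi(y_1,w),\dots,\phi(y_{m-1},w)\big).
\]
The analytic function $\det D\Lambda_{\bm y}(w)$ of $(\bm y,w)$ is not identically zero. Otherwise Cramer's rule would give a nonzero vector field tangent to $\cN$ with $\tau f=0$ on $\cI$. Extended by scaling, it would contradict Lemma \ref{lem:rank}. Hence, for a.e.\ $w^*$,
\begin{equation}\label{eq:nondeg}
\xi\cdot\nabla_wf_{w^*}\not\equiv0\text{ on }\Sigma\cap\operatorname{int}\Omega\qquad\text{for every nonzero }\xi\in T_{w^*}\cN.
\end{equation}

Next consider the definable set
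\[
\Gamma_{\bm y}=\{(\tilde w,\bm t)\in\cN\times I^{m-1}\mid t_j\text{ is an isolated zero of }f_{\tilde w}(y_j,\cdot)\text{ for all }j\}.
\]
Its fibers over $\cN$ are finite, so its dimension is at most $m-1$. Make it bounded through $\tilde w\mapsto\tilde w/(1+\|\tilde w\|)$. The frontier of a nonempty definable set has smaller dimension than the set \cite[Ch.\ 4, Thm.\ 1.8]{vdD98}. So the frontier of $\Gamma_{\bm y}$ projects to a null set $Z_{\bm y}\subset\R^{m-1}$, which depends definably on $\bm y$. For a.e.\ $\bm y$, the map $\Lambda_{\bm y}$ has nonzero Jacobian a.e. Fubini's theorem now shows that a.e.\ $w^*\in V$ satisfies $\Lambda_{\bm y}(w^*)\notin Z_{\bm y}$ for a.e.\ $\bm y$.

\subsection{Proof of Theorem \ref{thm:metric}}
(a) Let $d_\mu(w^*,\tilde w_i)\to0$. It suffices to find a subsequence whose positive copies in $\cN$ tend to $w^*$. We may assume that $\tilde w_i\in\cN$ and that the labels converge a.e. Choose $\bm y$ with $\Lambda_{\bm y}(w^*)\notin Z_{\bm y}$ such that the labels converge a.e.\ on each segment $\{y_j\}\times I$. For large $i$, the analytic function $f_{\tilde w_i}(y_j,\cdot)$ changes sign near $\phi(y_j,w^*)$. This gives points $(\tilde w_i,\bm t_i)\in\Gamma_{\bm y}$ with $\bm t_i\to\Lambda_{\bm y}(w^*)$.

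No limit point of this sequence lies in the frontier. So a subsequence of the $\tilde w_i$ converges to some $\tilde w\in\cN$ with $f_{\tilde w}\not\equiv0$. The zero set of $f_{\tilde w}$ is null, so $d_\mu(w^*,\tilde w)=0$. By Theorem \ref{thm:class}, some $g\tilde w$ normalizes to $w^*$. The normalizations of $g\tilde w_i$ then tend to $w^*$.

(b) Near $\Sigma\cap\Omega$ use coordinates $(y,t)$, where $y$ is the nearest point of $\Sigma$ and $t=f_{w^*}(x)$. For $w$ near $w^*$, the labels on $\Omega$ change only inside this tube. There the boundary is a graph $t=\phi(y,w)$, with $\nabla_w\phi(y,w^*)=-\nabla_wf_{w^*}(y)$. Write $d\mu=q(y,t)\,dS\,dt$, with $dS$ the area measure on $\Sigma$. The density $q$ is bounded, and it is continuous at $(y,0)$ unless $y$ lies in $\Sigma\cap\partial\Omega$, which has zero area. Also $q(y,0)>0$ inside $\Omega$.

Two networks disagree exactly between their graphs, up to a null set. By dominated convergence, as $w_1,w_2\to w^*$,
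\[
d_\mu(w_1,w_2)=\int_{\Sigma\cap\Omega}\big|(w_1-w_2)\cdot\nabla_wf_{w^*}\big|\,q(y,0)\,dS+o(\|w_1-w_2\|).
\]
By \eqref{eq:nondeg}, the integral defines a norm on $T_{w^*}\cN$. For $w_1,w_2\in\cN$, the difference $w_1-w_2$ is within $o(\|w_1-w_2\|)$ of this space. This proves (b).

\subsection{Proof of Theorem \ref{thm:contract}}
From \eqref{eq:perc},
\[
\Psi(w_1)-\Psi(w_2)=\int(\sgn f_{w_1}-\sgn f_{w_2})\nabla_wf_{w_1}\,d\mu+O\big(d_\mu(w_2,w^*)\|w_1-w_2\|\big).
\]
Integrating between the two graphs as above, this equals $H(w_1-w_2)+o(\|w_1-w_2\|)$, where
\[
H=2\int_{\Sigma\cap\Omega}\nabla_wf_{w^*}\,\nabla_wf_{w^*}^{\top}\,q(y,0)\,dS.
\]
The symmetric matrix $H$ annihilates the normal vector $(0,a^*)$ of $\cN$. By \eqref{eq:nondeg} it is positive definite on $T_{w^*}\cN$. The derivative of normalization at $w^*$ is the orthogonal projection onto this space. So for $w_1,w_2\in\cN$ tending to $w^*$,
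\[
T(w_1)-T(w_2)=(I-\eta H)(w_1-w_2)+o(\|w_1-w_2\|).
\]
If $0<\eta<2/\|H\|$, then $T$ has a Euclidean Lipschitz constant $\kappa<1$ on a small ball $U$. Since $T(w^*)=w^*$, it maps $U$ into itself. By Theorem \ref{thm:metric}(b), any $n$ with $C^2\kappa^n\le1/2$ completes the proof.

\end{document}
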